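\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\ts}{\vartheta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}

\title[Importance sampling for linear fluid networks]{Importance sampling for linear stochastic fluid networks: short proofs of efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boxma, Cahen, Koops and Mandjes use exponential twisting to estimate the probability that a linear stochastic fluid network, with light-tailed jobs and arrival rates scaled by $n$, is in a rare orthant at a fixed time. We give short, self-contained proofs of their efficiency results. Without modulation, the number of runs needed is asymptotic to $\alpha n^{D/2}$, where $D$ counts the twisted nodes. Here the twist must be interior to the domain of the moment generating function, and a non-lattice condition is needed, which for open networks just says that a covariance matrix is non-singular. The proof is one application of L\'evy's continuity theorem. It also corrects $\alpha$ in a borderline case. Under slow Markov modulation the number of runs is subexponential; for interior twists this takes only the central limit theorem and Fatou's lemma. Neither proof uses an Edgeworth expansion, a local limit theorem, a large-deviations theorem, or an optimal path of the background process.
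\end{abstract}

\maketitle

\section{Introduction}

A \emph{linear stochastic fluid network} \cite{KW} consists of $L$ reservoirs that receive random batches of fluid at Poisson epochs. Each reservoir drains at a rate proportional to its content, and fixed fractions of its output go to the other reservoirs. In the \emph{Markov-modulated} version \cite{KS}, a finite-state background process governs the arrival rate, the batch sizes and the routing.

Boxma, Cahen, Koops and Mandjes \cite{BCKM} multiply the arrival rates by $n$, and study the probability $p_n$ that at time $t$ every node $\ell$ holds at least $na_\ell$. Jobs are light-tailed and the event is rare. They estimate $p_n$ by importance sampling with an exponential twist. Their main result, which has two parts, concerns the number of runs $\Sigma_n$ needed for a prescribed relative precision.
\begin{itemize}
\item[(i)] Without modulation, $\Sigma_n\sim\alpha n^{D/2}$, where $\alpha$ is explicit and $D$ is the number of positive entries of the twist \cite[Props.\ 1 and 2]{BCKM}.
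\item[(ii)] With a background process that is not scaled, $n^{-1}\log\Sigma_n\to0$ \cite[Prop.\ 3]{BCKM}.
\end{itemize}

Our objective is to prove both parts from first principles. We take the twist to be an interior point of the domain of the moment generating function, as is implicit in \cite{BCKM}; for (ii) this assumption is removed in the appendix. Part (i) needs two qualifications that are not stated in \cite{BCKM}. The first is a non-lattice condition. It is automatic for a single node, it reduces to non-singularity of a covariance matrix for open networks, and without it the formula can be false. The second is that $\alpha$ acquires an extra factor if an untwisted node has its twisted mean exactly at the threshold. Our proof covers that case too.

\medskip

In \cite{BCKM}, part (i) rests on the exact asymptotics of Bahadur and Rao \cite{BR} and of Chaganty and Sethuraman \cite{CS}, whose arguments must then be repeated for the second moment. Untwisted nodes are removed by an additional large-deviations comparison. Exact asymptotics of this kind are commonly derived from an Edgeworth expansion \cite{BR,RHHQ}, or from a local limit theorem \cite{St,CS93} together with a uniform bound that justifies integrating over the orthant. There is also a direct approach by Parseval's relation \cite{DJA}, but it requires a density, whereas the network content has an atom at zero. The proof of (ii) in \cite{BCKM} relies on the decay rate of $p_n$. This rate is obtained, by analogy with \cite{BM}, by localizing the background process near an optimal path.

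Our proof of (i) borrows a device from the textbook proof of the non-lattice local limit theorem \cite[Ch.~10]{Br}, \cite[Section 3.5]{Du}: multiply the law of the sum by a weight whose Fourier transform has compact support, and apply the continuity theorem. The device is not ours. What we observe is that it can be applied to the estimator directly. If the weight is positive and decays polynomially, then the rescaled estimator and its square, divided by the weight, are \emph{bounded} test functions. A single weak limit thus gives both moments for all $D\le L$, with no error term to estimate and no summation over the orthant.

For (ii) we use the classical central-limit lower bound for each background path separately, and integrate it by Fatou's lemma. Efficiency only requires that two exponents agree, so nothing has to be known about optimal paths or about continuity in the path. General large-deviations results for mixtures can be found in \cite{DZa,Bi,Ch}; we do not need them.

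\medskip

Section \ref{S2} treats networks without modulation, including the single node, and Section \ref{S3} adds modulation. Section \ref{S4} has some closing comments. Appendix A contains two complements to (ii), on which the main text does not depend.

\section{Networks without modulation}\label{S2}

\subsection{Preliminaries}
Inequalities between vectors are componentwise. The network starts empty, and jobs arrive at rate $n\lambda$. Their sizes are i.i.d.\ copies of a vector $B\in\R_+^L$. Draining and routing are described by a matrix $R$ with non-positive off-diagonal entries and non-negative row sums: a job of age $u$ contributes $(\e^{-Ru})^\top B\ge0$ to the content. The content $Y_n$ at time $t>0$ is therefore the sum of the points of a Poisson process on $\R_+^L$ with intensity $n\nu$, where
\[
\nu(\cdot):=\lambda\int_0^t\PP\big((\e^{-Ru})^\top B\in\cdot\,\big)\,\dd u .
\]
In particular,
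\[
\E\,\e^{\ip{\vt}{Y_n}}=\e^{n\Lambda(\vt)},\qquad
\Lambda(\vt):=\int\big(\e^{\ip{\vt}{x}}-1\big)\,\nu(\dd x).
\]
In Sections \ref{S22} and \ref{S23}, $\nu$ may be any finite measure on $\R^L_+$.

\subsection{Tail probabilities and the twisted measure}\label{S22}
Fix $a\in\R^L$, and put $A:=\{x:x\ge a\}$,
\begin{equation}\label{gamma}
p_n:=\PP(Y_n\ge na),\qquad
\gamma:=\sup_{\vt\ge0}\big(\ip{\vt}{a}-\Lambda(\vt)\big).
\end{equation}
We assume that the event is rare and that the twist is interior:
\begin{itemize}
\item[(A1)] The mean $m:=\int x\,\nu(\dd x)$ is not in $A$.
\item[(A2)] The supremum in \eqref{gamma} is attained at a point $\ts$, and $\Lambda$ is finite near $\ts$.
\end{itemize}
Let $\nu^\star(\dd x):=\e^{\ip{\ts}{x}}\nu(\dd x)$. The gradient and the Hessian of $\Lambda$ at $\ts$ are
\[
b:=\int x\,\nu^\star(\dd x),\qquad H:=\int xx^\top\nu^\star(\dd x).
\]
The first-order conditions for \eqref{gamma} read
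\begin{equation}\label{KKT}
b\ge a,\qquad b_\ell=a_\ell\ \text{ whenever }\ \ts_\ell>0 .
\end{equation}
By (A1) we have $b\ne m$, so $\ts\neq0$. To compare with \cite{BCKM}, let $I$ be the Legendre transform of $\Lambda$. For $x\in A$ we have $I(x)\ge\ip{\ts}{x}-\Lambda(\ts)\ge\gamma=I(b)$. Hence $b$ minimizes $I$ over $A$ and $\ts$ is the associated twist, which is how the twist is defined there.

The importance sampling measure is given by $\dd\Q/\dd\PP=\exp(\ip{\ts}{Y_n}-n\Lambda(\ts))$. A run is sampled under $\Q$ and returns $W_n:=(\dd\PP/\dd\Q)\,1\{Y_n\ge na\}$, which has mean $p_n$. For relative precision $\varepsilon$ and critical value $T$, the number of runs is defined as\footnote{In \cite{BCKM} our $W_n$ is written $LI$. The variance of $L^2I$ printed in the definition of $\Sigma_n$ there is a misprint for that of $LI$, as the subsequent computations show.}
\begin{equation}\label{Sigma}
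\Sigma_n:=\frac{T^2}{\varepsilon^2}\,\frac{\operatorname{Var}_\Q W_n}{p_n^2}
=\frac{T^2}{\varepsilon^2}\left(\frac{\E_\Q W_n^2}{(\E_\Q W_n)^2}-1\right).
\end{equation}
With $Z_n:=Y_n-nb$, \eqref{KKT} gives the usual dominating-point representation (cf.\ \cite{Ney}):
\begin{equation}\label{rep}
W_n=\e^{-n\gamma}V_n,\qquad V_n:=\e^{-\ip{\ts}{Z_n}}\,1\{Z_n\ge n(a-b)\}\le1 .
\end{equation}
Under $\Q$, the log-moment generating function of $Y_n$ is $n(\Lambda(\ts+\cdot)-\Lambda(\ts))$, so $Y_n$ is compound Poisson with intensity $n\nu^\star$. Thus $Z_n$ is distributed as a sum of $n$ i.i.d.\ centered vectors with covariance $H$. Its characteristic function is $\e^{n\psi}$, where
\begin{equation}\label{psi}
\psi(s):=\int\big(\e^{\ii\ip{s}{x}}-1-\ii\ip{s}{x}\big)\nu^\star(\dd x)
=-\tfrac12s^\top Hs+o(|s|^2)\qquad(s\to0).
\end{equation}

\subsection{Efficiency properties}\label{S23}
Define
\[
\Theta:=\{\ell:\ts_\ell>0\},\qquad D:=|\Theta|\ge1,\qquad
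\Gamma:=\{\ell\notin\Theta:b_\ell=a_\ell\}.
\]
The analysis in \cite{BCKM} concerns the case $\Gamma=\varnothing$. Our non-lattice condition, discussed in Section \ref{S24}, is the following.
\begin{itemize}
\item[(A3)] If $s\in\R^L$ vanishes outside $\Theta\cup\Gamma$ and $\ip{s}{x}\in2\pi\Z$ for $\nu$-almost all $x$, then $s=0$.
\end{itemize}
Since $\nu$ and $\nu^\star$ have the same null sets, (A3) makes the block of $H$ indexed by $\Theta\cup\Gamma$ positive definite. Let $G$ be a centered normal vector, indexed by $\Theta^c$, with covariance $C:=H_{\Theta^c\Theta^c}-H_{\Theta^c\Theta}H_{\Theta\Theta}^{-1}H_{\Theta\Theta^c}$. Put
\[
\tau:=\det H_{\Theta\Theta},\qquad \kappa:=\PP(G_\ell\ge0\text{ for all }\ell\in\Gamma).
\]
The Schur complement $C_{\Gamma\Gamma}$ is positive definite, so $\kappa>0$. If $\Gamma=\varnothing$, then $\kappa=1$. We split vectors as $z=(z',z'')$ according to $\Theta$ and $\Theta^c$; when $D=L$ the second block is absent.

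\medskip
\noindent$\circ$ \emph{The weight.} For $s,x\in\R^D$, let
\[
K(s):=\prod_{\ell}\big(\max\{1-|s_\ell|,0\}\big)^2,\qquad
h(x):=\int K(s)\,\e^{\ii\ip{s}{x}}\dd s=\prod_\ell\frac{4(x_\ell-\sin x_\ell)}{x_\ell^3}.
\]
Each factor of $h$ (equal to $2/3$ at zero) is continuous, strictly positive, and asymptotic to $4/x_\ell^2$ at infinity. Hence $h$ is integrable and $1/h$ grows polynomially. By Fourier inversion, $\int h(x)\e^{\ii\ip{v}{x}}\dd x=(2\pi)^DK(v)$. Define finite measures $\mu_n$ and $\mu$ on $\R^D\times\R^{L-D}$ by
\[
\int F\,\dd\mu_n:=n^{D/2}\,\E_\Q\Big[h(Z_n')\,F\Big(Z_n',\frac{Z_n''}{\sqrt n}\Big)\Big],\qquad
\mu(\dd x,\dd y):=\frac{h(x)\,\dd x}{(2\pi)^{D/2}\sqrt\tau}\;\PP(G\in\dd y).
\]

\medskip
\noindent$\circ$ \emph{The measures $\mu_n$ converge weakly to $\mu$.} Fix $(v,w)\in\R^D\times\R^{L-D}$. Inserting the integral that defines $h$, and changing variables, we find that the Fourier transform of $\mu_n$ is
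\begin{equation}\label{FT}
\hat\mu_n(v,w)=n^{D/2}\!\int K(s)\,\e^{n\psi(s+v,\,w/\sqrt n)}\,\dd s
=\int K\Big(\frac s{\sqrt n}-v\Big)\,\e^{n\psi((s,w)/\sqrt n)}\,\dd s .
\end{equation}
To dominate the last integrand, put $\rho(z):=-\operatorname{Re}\psi(z)=\frac12\int|1-\e^{\ii\ip{z}{x}}|^2\,\nu^\star(\dd x)$. The ratio $\rho(s,0)/|s|^2$ is continuous and positive for $s\ne0$ by (A3), and bounded away from zero near $s=0$ by \eqref{psi}. So there is a $c>0$ with $\rho(s,0)\ge c|s|^2$ on the cube $v+[-1,1]^D$. The inequality $|1-\e^{\ii y}|\le|1-\e^{\ii(y+z)}|+|z|$ gives
\[
\rho(s,0)\le2\rho(s,w)+w^\top H_{\Theta^c\Theta^c}w .
\]
The integrand vanishes unless $s/\sqrt n$ is in the cube. Applying the last two bounds at $(s,w)/\sqrt n$, we see that its modulus is at most $\exp(-\frac12c|s|^2+\frac12w^\top H_{\Theta^c\Theta^c}w)$. By \eqref{psi}, dominated convergence, and completion of the square,
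\[
\hat\mu_n(v,w)\to K(v)\int\e^{-\frac12(s,w)^\top H(s,w)}\,\dd s
=K(v)\,\frac{(2\pi)^{D/2}}{\sqrt\tau}\,\e^{-\frac12w^\top Cw}=\hat\mu(v,w).
\]
Taking $(v,w)=0$ shows that the total masses converge to a positive limit. L\'evy's continuity theorem, applied after normalization, now yields $\mu_n\to\mu$ weakly.

\medskip
\noindent$\circ$ \emph{The two moments.} For $q\in\{1,2\}$, let
\[
F_q(x,y):=\frac{\exp(-q\sum_{\ell\in\Theta}\ts_\ell x_\ell)}{h(x)}\;1\{x\ge0\}\;1\{y_\ell\ge0\text{ for all }\ell\in\Gamma\}.
\]
This function is $\mu$-almost everywhere continuous. It is \emph{bounded}, because $\ts_\ell>0$ on $\Theta$ and $1/h$ grows polynomially. By \eqref{rep},
\[
n^{D/2}\,\E_\Q V_n^q=\int F_q(x,y)\;1\big\{y_\ell\ge\sqrt n\,(a_\ell-b_\ell)\text{ for all }\ell\notin\Theta\cup\Gamma\big\}\,\dd\mu_n .
\]
The thresholds in this indicator tend to $-\infty$ and the sequence $(\mu_n)$ is tight, so omitting the indicator changes the integral by $o(1)$. Therefore
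\[
n^{D/2}\,\E_\Q V_n^q\to\int F_q\,\dd\mu=\frac{\kappa}{(2\pi)^{D/2}\sqrt\tau}\prod_{\ell\in\Theta}\frac1{q\,\ts_\ell}.
\]
Substituting this in \eqref{rep} and \eqref{Sigma} completes the proof of part (i).

\begin{proposition}\label{P1}
Assume {\rm(A1)--(A3)}. As $n\to\infty$,
\[
\E_\Q W_n^q\sim\frac{\kappa\,\e^{-qn\gamma}}{q^D(2\pi n)^{D/2}\sqrt\tau\,\prod_{\ell\in\Theta}\ts_\ell}\qquad(q=1,2),
\]
and
\begin{equation}\label{alpha}
\Sigma_n\sim\alpha\,n^{D/2},\qquad
\alpha=\frac1\kappa\cdot\frac{T^2}{\varepsilon^2}\Big(\prod_{\ell\in\Theta}\ts_\ell\Big)\frac{(2\pi)^{D/2}\sqrt\tau}{2^D}.
\end{equation}
\end{proposition}

\subsection{Remarks and examples}\label{S24}
For $\Gamma=\varnothing$, \eqref{alpha} is \cite[Prop.~2]{BCKM}. When $D<L$, the Hessian in that statement has to be read as its block $H_{\Theta\Theta}$, as is done in the two-node discussion that follows it. We now explain the roles of (A3) and $\kappa$.

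\begin{remark}
Suppose that the network is \emph{open}, meaning that $\e^{-Ru}\to0$ as $u\to\infty$. Then (A3) holds if and only if the block of $H$ indexed by $\Theta\cup\Gamma$ is non-singular. Indeed, let $\ip{s}{x}\in2\pi\Z$ for $\nu$-almost all $x$. By Fubini's theorem, almost surely the analytic function $u\mapsto\ip{B}{\e^{-Ru}s}$ lies in $2\pi\Z$ for almost all $u\in[0,t]$. It is then constant, and letting $u\to\infty$ shows that it is zero. Hence $s^\top Hs=0$.

For an open network with $\Gamma=\varnothing$, (A3) thus only says that $\alpha\ne0$. For a single node with a positive drain rate it is automatic, since $b=a>m\ge0$ forces $H>0$. This gives \cite[Prop.~1]{BCKM}.
\end{remark}

\begin{example}
It is argued in \cite[Section 3.3]{BCKM} that $\Gamma$ is always empty, but this is not so. Take an open two-node network with bounded jobs and non-singular covariance matrix. Choose $\vt_1>0$ and set $a:=\nabla\Lambda(\vt_1,0)$. Then $\ts=(\vt_1,0)$, $\Gamma=\{2\}$ and $\kappa=\frac12$. The constant $\alpha$ is twice what it would be without the factor $1/\kappa$.
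\end{example}

\begin{example}
In a closed network, (A3) cannot be replaced by $\tau>0$. Let $\lambda=t=1$, $B=(1,0)$, $R=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and $a=2m$. A job contributes $(\xi,1-\xi)$, where $\xi=\frac12(1+\e^{-2U})$ and $U$ is uniform on $[0,1]$. The variable $\xi$ has a bounded density; let $\sigma^2$ be its variance. Here $\ts=(\log2,\log2)$, $\nu^\star=2\nu$ and $\tau=4\sigma^2$.

For an integer $z\ge1$, Stirling's formula shows that the $\Q$-probability of $2n+z$ arrivals is asymptotic to $(4\pi n)^{-1/2}$. Given that many arrivals, $V_n=2^{-z}$ if the first coordinate of $Z_n$ is in $[0,z]$, and $V_n=0$ otherwise. With at most $2n$ arrivals, $V_n=0$ almost surely. The densities of the standardized sums of copies of $\xi$ converge uniformly to the normal density \cite[Section XV.5]{Fe}. The conditional probability of $[0,z]$ is therefore asymptotic to $z(4\pi n\sigma^2)^{-1/2}$, and the product of the two probabilities is $O(z/n)$ uniformly in $z$. Hence
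\[
n\,\E_\Q V_n^q\to\frac1{2\pi\sqrt\tau}\sum_{z\ge1}z\,2^{-qz},\qquad
\frac{\Sigma_n}n\to\frac{T^2}{\varepsilon^2}\cdot\frac{2\pi\sqrt\tau}9 .
\]
Formula \eqref{alpha} would have $(\log2)^2/4$ in place of $1/9$.
\end{example}

\section{Networks under Markov modulation}\label{S3}

\subsection{Tail probabilities and the twisted measure}
Let $J$ be an irreducible finite-state Markov process on $[0,t]$, whose law does not depend on $n$. In state $j$, the arrival rate is $n\lambda_j$, jobs are distributed as $B_j$, and the routing matrix is $R_j$. By a \emph{path} we mean a state-valued function $f$ on $[0,t]$ with finitely many jumps. Let $P(u,f)$ solve $\partial_uP=R_{f(u)}P$, with $P(t,f)$ the identity. It is a product of matrices of the form $\e^{-R_js}$ with $s\ge0$, so its entries are non-negative. Given $J=f$, we are in the setting of Section \ref{S22}, with $\nu$ replaced by
\[
\nu_f(\cdot):=\int_0^t\lambda_{f(u)}\,\PP\big(P(u,f)^\top B_{f(u)}\in\cdot\,\big)\,\dd u .
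\]
We write $\Lambda_f$, $\gamma_f$ and $\ts_f$ for the corresponding quantities. We assume (A1) and (A2) for every path, with $\ts_f$ measurable in $f$. Condition (A3) is not needed.

The algorithm of \cite{BCKM} samples $J$ from its original law, and then twists by $\ts_J$. By \eqref{rep}, its output is $W_n=\e^{-n\gamma_J}V_n$ with $V_n\le1$, and $\E_\Q(W_n\mid J)=\PP(Y_n\ge na\mid J)$. The number of runs is again given by \eqref{Sigma}.

\subsection{Efficiency properties}\label{S32}
Let $\gamma_*$ be the essential infimum of the random variable $\gamma_J$. Since $W_n\le\e^{-n\gamma_J}$,
\begin{equation}\label{upper}
p_n^2\le\E_\Q W_n^2\le\e^{-2n\gamma_*}.
\end{equation}
We show that the two ends agree on the exponential scale.

First fix a path $f$, and let $\mathbf 1$ be the all-ones vector. Because $a-b\le0$,
\[
\E_\Q(V_n\mid J=f)\ge\e^{-\sqrt n\ip{\ts_f}{\mathbf 1}}\;\Q\big(0\le Z_n/\sqrt n\le\mathbf 1\mid J=f\big).
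\]
The last probability has a positive limit inferior. To see this, discard the coordinates with $H_{\ell\ell}=0$, in which $Z_n$ vanishes. As $H$ has non-negative entries, $H\mathbf 1$ is then strictly positive. The open unit cube therefore meets the range of $H$, which is the support of the centered normal law with covariance $H$. The central limit theorem gives the claim. It follows that
\begin{equation}\label{lower}
\e^{n(\gamma_f+\delta)}\,\PP(Y_n\ge na\mid J=f)\to\infty\qquad\text{for every }\delta>0 .
\end{equation}
The event $\{\gamma_J<\gamma_*+\delta\}$ has positive probability. Hence, by Fatou's lemma,
\begin{equation}\label{fatou}
\e^{n(\gamma_*+2\delta)}p_n\ge\E\Big[1\{\gamma_J<\gamma_*+\delta\}\,\e^{n(\gamma_J+\delta)}\,\PP(Y_n\ge na\mid J)\Big]\to\infty .
\end{equation}
By \eqref{upper} and \eqref{fatou}, both $p_n^2$ and $\E_\Q W_n^2$ equal $\e^{-2n\gamma_*+o(n)}$. In particular, $\Sigma_n\le\e^{o(n)}$.

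It remains to check that $\Sigma_n$ is not exponentially small. We have
\begin{equation}\label{var}
\operatorname{Var}_\Q W_n/p_n^2\ge\Q(W_n=0)\ge\Q\big(\ip{\ts_J}{Y_n-na}<0\big).
\end{equation}
Given $J=f$, the variable $\ip{\ts_f}{Y_n-na}$ is centered, by \eqref{KKT}. Its variance is positive, since otherwise $\nu_f^\star=\nu_f$, contradicting $b\neq m$. By the central limit theorem and bounded convergence, the right-hand side of \eqref{var} tends to $\frac12$. This proves part (ii).

\begin{proposition}\label{P2}
Assume {\rm(A1)} and {\rm(A2)} for every path. Then the algorithm is asymptotically efficient:
\[
\lim_{n\to\infty}\frac1n\log\E_\Q W_n^2=\lim_{n\to\infty}\frac2n\log p_n=-2\gamma_*,
\qquad\text{and}\qquad\lim_{n\to\infty}\frac1n\log\Sigma_n=0 .
\]
\end{proposition}

\begin{remark}
The proof did not require the value of $\gamma_*$. In Appendix A we check that $\gamma_*=\inf_f\gamma_f$, which is the form of the decay rate given in \cite{BCKM}. We also show there that (A2) can be dropped if $\gamma_*<\infty$ and the moment generating functions of the jobs are finite near the origin.
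\end{remark}

\section{Discussion and concluding remarks}\label{S4}
The proofs of Propositions \ref{P1} and \ref{P2} use the network only through the finite measure $\nu$ on $\R_+^L$. They therefore apply, under the same assumptions, to Poisson shot noise with any non-negative response function. The Markov property plays no role in Section \ref{S32}, where it only matters that the law of the environment does not depend on $n$.

The exponent $D/2$ can be read off from the definition of $\mu_n$. Each twisted coordinate has to land in a window of width of order one, at a cost of order $n^{-1/2}$, while the other coordinates matter only on the scale $\sqrt n$. Under modulation, the precise growth of $\Sigma_n$ also involves the law of $\gamma_J$ near $\gamma_*$. Like \cite{BCKM}, we do not determine it; see \cite{BTM} for exact asymptotics in a related infinite-server model.

\section*{Appendix A}
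Both complements to Proposition \ref{P2} rest on one compactness argument. Let $\nu,\nu_1,\nu_2,\ldots$ be finite measures on $\R_+^L$, with associated quantities $\Lambda,\gamma$ and $\Lambda_k,\gamma_k$. Suppose that $\gamma<\infty$ and
\begin{equation}\label{lsc}
\liminf_k\Lambda_k(\vt^{(k)})\ge\Lambda(\vt)\quad\text{whenever }\vt^{(k)}\to\vt\text{ in }\R_+^L .
\end{equation}
We claim that $\limsup_k\gamma_k\le\gamma$.

Write $\varphi(\vt):=\ip{\vt}{a}-\Lambda(\vt)$, and define $\varphi_k$ likewise. As $\Lambda$ and $\Lambda_k$ are non-decreasing, all suprema may be restricted to the cone $S:=\{\vt\ge0:\vt_\ell=0\text{ if }a_\ell\le0\}$. If $a_\ell>0$, then $\nu(x_\ell>0)>0$, because $\gamma<\infty$. So $\Lambda$ grows superlinearly on $S$, and $\varphi<0$ on $S\cap\{|\vt|=r\}$ for some $r>0$. By \eqref{lsc} and compactness, the same holds for $\varphi_k$ when $k$ is large. Since $\varphi_k$ is concave and $\varphi_k(0)=0$, $\gamma_k$ is then a supremum over the compact set $S\cap\{|\vt|\le r\}$. Applying \eqref{lsc} to convergent subsequences of near-maximizers proves the claim. For $\nu_k=\nu$, \eqref{lsc} holds by Fatou's lemma, and the same argument shows that a finite supremum in \eqref{gamma} is always attained.

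\medskip
\noindent$\circ$ \emph{The decay rate.} Clearly $\gamma_*\ge\inf_f\gamma_f$. Conversely, fix a path $f$ with $\gamma_f<\infty$. By irreducibility, $J$ can move between any two states in an arbitrarily short time. So, with positive probability, $J$ differs from $f$ on a set of Lebesgue measure less than $2^{-k}$. This event contains a path $f_k$ with $\gamma_{f_k}\ge\gamma_*$. For almost every $u$ we have $f_k(u)=f(u)$ eventually, and $P(u,f_k)\to P(u,f)$ by Gronwall's inequality. For $\vt\ge0$, the integrand in
\[
\Lambda_f(\vt)=\int_0^t\lambda_{f(u)}\,\E\big(\e^{\ip{B_{f(u)}}{P(u,f)\vt}}-1\big)\,\dd u
\]
is non-negative, so Fatou's lemma gives \eqref{lsc}. Hence $\gamma_*\le\limsup_k\gamma_{f_k}\le\gamma_f$.

\medskip
\noindent$\circ$ \emph{Dropping {\rm(A2)}.} Assume (A1) for every path, $\gamma_*<\infty$, and that the moment generating functions of the $B_j$ are finite near the origin. Then $\gamma_f>0$, since $\varphi$ has a positive partial derivative at $0$. If $\gamma_f=\infty$, the Chernoff bound gives $\PP(Y_n\ge na\mid J=f)=0$, and the run returns $0$. Otherwise the run uses a maximizer $\ts_f$, chosen measurably. We still have $W_n\le\e^{-n\gamma_J}$, and hence \eqref{upper}.

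Fix $f$ with $\gamma_f<\infty$, and let $\nu_k$ be the restriction of $\nu_f$ to $\{|x|\le k\}$. Fatou's lemma gives \eqref{lsc}, so $\gamma_k<\gamma_f+\delta/2$ for some $k$. This $\nu_k$ satisfies (A2), as $\Lambda_k$ is finite everywhere. The proof of \eqref{lower} did not use (A1), so \eqref{lower} holds for $\nu_k$. Deleting points only decreases $Y_n$, so it holds for $\nu_f$ too, and \eqref{fatou} follows.

Finally we bound \eqref{var} from below, for the same $f$. The concave function $s\mapsto\varphi(s\ts_f)$ is non-decreasing on $[0,1]$. Differentiating and letting $s\uparrow1$ gives
\[
\int\ip{\ts_f}{x}\,\nu_f^\star(\dd x)\le\ip{\ts_f}{a},\qquad\text{where }\ip{\ts_f}{a}\ge\gamma_f>0 .
\]
For $\eta\in(0,1)$, split the twisted Poisson process into independent parts with intensities $\eta n\nu_f^\star$ and $(1-\eta)n\nu_f^\star$. The first part is empty with probability $\exp(-\eta n\,\nu_f^\star(\R_+^L))$. Given that it is empty, $\ip{\ts_f}{Y_n-na}<0$ with probability tending to $1$, by the law of large numbers. As $\eta$ is arbitrary, $\e^{n\delta}\,\Q(W_n=0\mid J=f)\to\infty$ for every $\delta>0$. Fatou's lemma and the first inequality in \eqref{var} give $\Sigma_n\ge\e^{-o(n)}$. All conclusions of Proposition \ref{P2} thus remain valid.

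\end{document}
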